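\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Schur Complement Bounds for Dissipative Convection--Diffusion Control with Crank--Nicolson Discretization in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of a theorem of Leveque and Pearson on preconditioning distributed heat and convection--diffusion control problems, discretized by the Crank--Nicolson method with a uniform time step. The theorem places the eigenvalues of the preconditioned Schur complement in $[\frac{1}{2},1]$, for all mesh-sizes, time steps, regularization parameters, and diffusion coefficients, provided the wind is divergence-free and tangential to any Neumann boundary. We use only that the mass matrix is symmetric positive definite and that the spatial operator has a positive semi-definite symmetric part. The transformation that symmetrizes the optimality system cancels from the Schur complement, after which the theorem follows from a difference of two squares and the parallelogram law. No Kronecker products, matrix square roots, or properties of auxiliary tridiagonal or Toeplitz matrices are needed.
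\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SCHUR COMPLEMENT BOUNDS FOR CRANK--NICOLSON}{SCHUR COMPLEMENT BOUNDS FOR CRANK--NICOLSON}

\section{Introduction}
\label{sec:intro}

Optimal control problems constrained by time-dependent PDEs lead to large saddle-point systems, and the performance of a block preconditioner for such a system depends on how well it approximates the Schur complement. The matching strategy of Pearson and Wathen \cite{PW12} supplies a factorized approximation for which, in the case of Poisson control, the preconditioned eigenvalues lie in $[\frac{1}{2},1]$. See \cite{PW13} for steady convection--diffusion control, \cite{PSW} for heat control with backward Euler time-stepping, and \cite{PST} for problems with inequality constraints.

Leveque and Pearson \cite[Theorem 4.3 and Corollary 4.4]{LP} obtained the same interval for the Crank--Nicolson method, assuming a divergence-free wind tangential to any Neumann boundary. Most of their proof concerns the upper bound, for which they assemble a block tridiagonal matrix and study its spectrum through a Kronecker product. Later work on parallel-in-time solvers \cite{LW,FH} uses a dense triangular Toeplitz matrix, the quotient of the differencing and averaging matrices in time. Here we prove the theorem in full without analyzing either matrix. The inequality that replaces this analysis is that a vector does not become longer when its first block is deleted.

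The ingredients are familiar. Comparing $\|\mathbf{a}\|^2+\|\mathbf{b}\|^2$ with $\|\mathbf{a}+\mathbf{b}\|^2$ is the standard way to analyze the matching strategy \cite{PSW,PW13}. The commutation that we use appears in \cite{LP}, where it simplifies the formula for the preconditioner. Testing a Crank--Nicolson step against the sum of two consecutive values is the classical energy argument for that scheme \cite[Chapter 1]{Thomee}. Our contribution is to apply the commutation to the exact Schur complement as well, so that the energy argument yields the upper bound in one line.

The article is organized as follows. Sections \ref{sec:problem} and \ref{sec:time} recall the control problem and its matrices. Section \ref{sec:prec} defines the approximation and proves the bounds, with the whole proof in Section \ref{sec:proof}. In Section \ref{sec:comparison} we compare the argument with earlier ones.

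\section{Problem Formulation}
\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain whose boundary is split into a Dirichlet part $\partial\Omega_D$ and a Neumann part $\partial\Omega_N$, either of which may be empty. Given $\beta,\epsilon,t_f>0$, the problem studied in \cite{LP} is
\begin{align*}
\min_{y,u}&\quad \frac{1}{2}\|y-\widehat{y}\|^2_{L^2(\Omega\times(0,t_f))}+\frac{\beta}{2}\|u\|^2_{L^2(\Omega\times(0,t_f))}\\
\text{s.t.}&\quad \frac{\partial y}{\partial t}-\epsilon\nabla^2y+\mathbf{w}\cdot\nabla y=u+f\quad\text{in }\Omega\times(0,t_f),
\end{align*}
with prescribed initial and boundary data. The wind $\mathbf{w}$ is independent of time, bounded, divergence-free, and regular enough for Green's formula to apply. Heat control is the case $\epsilon=1$, $\mathbf{w}=\mathbf{0}$.

\subsection{Discretization matrices}

Let $\phi_1,\ldots,\phi_{n_x}$ be conforming finite element basis functions vanishing on $\partial\Omega_D$. The mass matrix $M$, with entries $\int_\Omega\phi_i\phi_j$, is symmetric positive definite. The spatial operator is represented by the matrix $L$ with entries
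\[
l_{ij}=\epsilon\int_\Omega\nabla\phi_i\cdot\nabla\phi_j+\int_\Omega(\mathbf{w}\cdot\nabla\phi_j)\phi_i+\sum_k\delta_k\int_{\mathtt{P}_k}r(\phi_i)\,r(\phi_j).
\]
The last term is the local projection stabilization. In it, $r(v)=\mathbf{w}\cdot\nabla v-\pi_h(\mathbf{w}\cdot\nabla v)$, the operator $\pi_h$ averages over each patch $\mathtt{P}_k$, and $\delta_k\geq0$. Taking every $\delta_k=0$ gives the unstabilized method. With $\mathbf{n}$ the outer unit normal, the hypothesis of \cite{LP} is the following.

\begin{assumption}\label{ass:wind}
The wind satisfies $\mathbf{w}\cdot\mathbf{n}=0$ on $\partial\Omega_N$.
\end{assumption}

This is automatic for heat control and for Dirichlet problems. For $\mathbf{v}\in\mathbb{R}^{n_x}$ and $v=\sum_iv_i\phi_i$, Green's formula and Assumption \ref{ass:wind} give the usual dissipativity property
\begin{equation}\label{eq:L}
\mathbf{v}^\top L\mathbf{v}=\epsilon\int_\Omega|\nabla v|^2+\frac{1}{2}\int_{\partial\Omega_N}(\mathbf{w}\cdot\mathbf{n})\,v^2+\sum_k\delta_k\int_{\mathtt{P}_k}r(v)^2\geq0.
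\end{equation}

\section{Optimality System and Discretization in Time}
\label{sec:time}

We now write the matrices of \cite[Section 3.2]{LP} in terms of a shift. Take $n_t\geq1$ steps of length $\tau=t_f/n_t$, and consider matrices with $n_t\times n_t$ blocks of order $n_x$. Let $Z$ have identity blocks on its first subdiagonal and zeros elsewhere, and set
\[
\mathcal{M}=\mathrm{blkdiag}(M,\ldots,M),\qquad \mathcal{L}=\mathrm{blkdiag}(L,\ldots,L),
\]
\begin{equation}\label{eq:blocks}
T_2=I+Z,\quad \Lambda_{21}=(I-Z)\mathcal{M}+\frac{\tau}{2}(I+Z)\mathcal{L},\quad A_D=\frac{\tau}{2}\mathcal{M},\quad C_D=\frac{1}{\beta}A_D.
\end{equation}
Thus $\Lambda_{21}$ is the Crank--Nicolson matrix, with $\frac{\tau}{2}L+M$ on the diagonal and $\frac{\tau}{2}L-M$ below it. The matrix $T_2$ is unit lower triangular, hence invertible. It commutes with $Z$, $\mathcal{M}$, and $\mathcal{L}$, and therefore with every matrix in \eqref{eq:blocks}.

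Once the control and the initial and final values are eliminated, the discrete state and adjoint equations have the coefficient matrix
\[
\begin{bmatrix}A_DT_2&\Lambda_{21}^\top\\ \Lambda_{21}&-C_DT_2^\top\end{bmatrix}.
\]
Leveque and Pearson multiply the two block rows by $T_2^\top$ and $T_2$, respectively, to obtain the symmetric matrix
\begin{equation}\label{eq:ABC}
\begin{bmatrix}A&B^\top\\ B&-C\end{bmatrix},\qquad A=T_2^\top A_DT_2,\quad B=T_2\Lambda_{21},\quad C=T_2C_DT_2^\top.
\end{equation}

\section{Analysis of the Preconditioner}
\label{sec:prec}

In this section we recall the approximation of the Schur complement of \eqref{eq:ABC}, and then bound the preconditioned eigenvalues.

\subsection{The Schur complement and its approximation}

The matrices compared in \cite{LP} are
\begin{equation}\label{eq:Sint}
S_{\mathrm{int}}=C_D+\Lambda_{21}A^{-1}\Lambda_{21}^\top,\qquad
\widetilde{S}_{\mathrm{int}}=(\Lambda_{21}+\widehat{M})A^{-1}(\Lambda_{21}+\widehat{M})^\top,
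\end{equation}
where $\widehat{M}=\beta^{-1/2}\,T_2A_D$. (The second term of $S_{\mathrm{int}}$ is also written there as $B_DA_D^{-1}B_D^\top$, with $B_D=\Lambda_{21}T_2^{-1}$.) The Schur complement and its approximation are
\begin{equation}\label{eq:S}
S=C+BA^{-1}B^\top=T_2S_{\mathrm{int}}T_2^\top,\qquad \widehat{S}=T_2\widetilde{S}_{\mathrm{int}}T_2^\top.
\end{equation}

\subsection{Eigenvalue bounds}
\label{sec:proof}

As $T_2$ commutes with $\Lambda_{21}$ and $\widehat{M}$, and $T_2A^{-1}T_2^\top=A_D^{-1}$, the definitions \eqref{eq:S} reduce to
\begin{equation}\label{eq:sparse}
S=\Lambda_{21}A_D^{-1}\Lambda_{21}^\top+\widehat{M}A_D^{-1}\widehat{M}^\top,\qquad
\widehat{S}=(\Lambda_{21}+\widehat{M})A_D^{-1}(\Lambda_{21}+\widehat{M})^\top.
\end{equation}
Take any $\mathbf{x}=(\mathbf{x}_1,\ldots,\mathbf{x}_{n_t})\neq\mathbf{0}$, let $\mathbf{z}=Z^\top\mathbf{x}=(\mathbf{x}_2,\ldots,\mathbf{x}_{n_t},\mathbf{0})$ be its shift, and put
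\[
\mathbf{a}=\Lambda_{21}^\top\mathbf{x}=\mathcal{M}(\mathbf{x}-\mathbf{z})+\frac{\tau}{2}\mathcal{L}^\top(\mathbf{x}+\mathbf{z}),\qquad
\mathbf{b}=\widehat{M}^\top\mathbf{x}=\frac{1}{\sqrt{\beta}}A_D(\mathbf{x}+\mathbf{z}).
\]
Here $\mathbf{b}\neq\mathbf{0}$, since $\widehat{M}$ is invertible. In the inner product $\langle\mathbf{a},\mathbf{b}\rangle=\mathbf{a}^\top A_D^{-1}\mathbf{b}$, with norm $\|\cdot\|$, a difference of two squares and \eqref{eq:L} give
\begin{equation}\label{eq:key}
\sqrt{\beta}\,\langle\mathbf{a},\mathbf{b}\rangle=\underbrace{\mathbf{x}^\top\mathcal{M}\mathbf{x}-\mathbf{z}^\top\mathcal{M}\mathbf{z}}_{=\,\mathbf{x}_1^\top M\mathbf{x}_1}+\frac{\tau}{2}(\mathbf{x}+\mathbf{z})^\top\mathcal{L}(\mathbf{x}+\mathbf{z})\geq0.
\end{equation}
By \eqref{eq:sparse}, \eqref{eq:key}, and the parallelogram law,
\begin{equation}\label{eq:chain}
0<\underbrace{\|\mathbf{a}\|^2+\|\mathbf{b}\|^2}_{=\,\mathbf{x}^\top S\mathbf{x}}\leq\underbrace{\|\mathbf{a}+\mathbf{b}\|^2}_{=\,\mathbf{x}^\top\widehat{S}\mathbf{x}}\leq\underbrace{\|\mathbf{a}+\mathbf{b}\|^2+\|\mathbf{a}-\mathbf{b}\|^2}_{=\,2\,\mathbf{x}^\top S\mathbf{x}}.
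\end{equation}
So the symmetric matrices $S$ and $\widehat{S}$ are positive definite, and every eigenvalue of $\widehat{S}^{-1}S$, being a value of $\mathbf{x}^\top S\mathbf{x}/\mathbf{x}^\top\widehat{S}\mathbf{x}$, lies in $[\frac{1}{2},1]$. The congruence \eqref{eq:S} preserves definiteness and generalized eigenvalues. Writing $\lambda(\cdot)$ for the spectrum, we arrive at the following statement, which contains \cite[Theorem 4.3 and Corollary 4.4]{LP}.

\begin{theorem}\label{thm:main}
Let $\tau,\beta>0$ and $n_t\geq1$. Let $M,L\in\mathbb{R}^{n_x\times n_x}$, with $M$ symmetric positive definite and $L+L^\top$ positive semi-definite, as holds under Assumption \ref{ass:wind}. Then the matrices $S_{\mathrm{int}}$, $\widetilde{S}_{\mathrm{int}}$, $S$, $\widehat{S}$ in \eqref{eq:Sint}--\eqref{eq:S} are symmetric positive definite, and
\[
\lambda(\widetilde{S}_{\mathrm{int}}^{-1}S_{\mathrm{int}})=\lambda(\widehat{S}^{-1}S)\subset\left[\frac{1}{2},1\right].
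\]
\end{theorem}

The proof is complete at this point. The remarks below record three further consequences of \eqref{eq:key}--\eqref{eq:chain}.

\begin{remark}
Both endpoints are attained by heat control problems. If $L\mathbf{v}=\nu M\mathbf{v}$ with $\mathbf{v}\neq\mathbf{0}$, and $\beta^{-1/2}=\nu+2/\tau$, then the block triangular matrix $\Lambda_{21}-\widehat{M}$ has singular diagonal blocks. Some $\mathbf{x}\neq\mathbf{0}$ then has $\mathbf{a}=\mathbf{b}$, so $\frac{1}{2}$ is an eigenvalue. For a pure Neumann problem with $n_t\geq2$, let $\mathbf{v}$ represent the constant function $1$. Then \eqref{eq:key} vanishes at $\mathbf{x}=(\mathbf{0},\mathbf{v},\ldots,\mathbf{v})$, so $1$ is an eigenvalue.
\end{remark}

\begin{remark}\label{rem:periodic}
Keep the hypotheses of Theorem \ref{thm:main}, add $\alpha I$ with $-1\leq\alpha\leq1$ to the top right block of $Z$, and take \eqref{eq:sparse} as the definition of $S$ and $\widehat{S}$. This gives the circulant-type time matrices used in \cite{FH}, and time-periodic conditions when $\alpha=1$. The underbraced term in \eqref{eq:key} becomes $(1-\alpha^2)\,\mathbf{x}_1^\top M\mathbf{x}_1\geq0$. Also, $\mathbf{a}=\mathbf{b}=\mathbf{0}$ would force $\mathbf{x}+\mathbf{z}=\mathbf{x}-\mathbf{z}=\mathbf{0}$. Hence \eqref{eq:chain} still holds, and $\lambda(\widehat{S}^{-1}S)\subset[\frac{1}{2},1]$. This includes $\alpha=1$ with $n_t$ even, when $T_2$ is singular.
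\end{remark}

\begin{remark}
The effect of dropping Assumption \ref{ass:wind}, discussed in \cite[Remark 4]{LP}, can be quantified for the matrices \eqref{eq:S}. Suppose only that $\mathbf{v}^\top L\mathbf{v}\geq-\mu\,\mathbf{v}^\top M\mathbf{v}$ for all $\mathbf{v}$, where $\mu\geq0$ and $\kappa:=\mu\sqrt{\beta}<1$. The identity in \eqref{eq:key} gives $\langle\mathbf{a},\mathbf{b}\rangle\geq-\kappa\|\mathbf{b}\|^2$. Thus $(1-\kappa)\|\mathbf{b}\|^2\leq\langle\mathbf{a}+\mathbf{b},\mathbf{b}\rangle\leq\|\mathbf{a}+\mathbf{b}\|\,\|\mathbf{b}\|$, and
\[
0<\mathbf{x}^\top S\mathbf{x}\leq\|\mathbf{a}+\mathbf{b}\|^2+2\kappa\|\mathbf{b}\|^2\leq\frac{1+\kappa^2}{(1-\kappa)^2}\,\mathbf{x}^\top\widehat{S}\mathbf{x}.
\]
The last inequality of \eqref{eq:chain} is unaffected, so $\lambda(\widehat{S}^{-1}S)\subset[\frac{1}{2},(1+\kappa^2)/(1-\kappa)^2]$.
\end{remark}

\section{Comparison with Earlier Proofs}
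\label{sec:comparison}

Our lower bound is obtained as in \cite{PSW,PW13,LP}. The upper bound is equivalent to the non-negativity of the cross term $\langle\mathbf{a},\mathbf{b}\rangle$, so every proof must establish that sign in some form. The simplification lies in how this is done.

\subsection{The block tridiagonal argument}

In \cite[Section 4.3]{LP} the cross term is first expressed through $B_D=\Lambda_{21}T_2^{-1}$, and a second change of variables turns it into the quadratic form of $\Lambda_{21}^\top T_2+T_2^\top\Lambda_{21}$. The blocks of this matrix are computed, a corner block is split off, and the rest is identified as a Kronecker product. Its tridiagonal factor is shown to be positive definite by a factorization, and the theorem on eigenvalues of Kronecker products completes the argument.

Up to scaling and the direction of time, that quadratic form is the one in \eqref{eq:key}. Keeping it as a product of a sum and a difference makes its sign visible, and removes all of the steps just listed.

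\subsection{The dense Toeplitz argument}

Lin and Wu \cite{LW} apply the matching strategy to a dense symmetrized Schur complement, built from the scalar analogue $G$ of $(I-Z)(I+Z)^{-1}$.\footnote{Our description of \cite{LW} rests on its abstract and on the account in \cite{FH}.} Fung and Hon \cite[Lemma 2]{FH} need the same sign condition for a different preconditioner, with $L$ symmetric positive definite. They scale by $M^{-1/2}$, separate space from time by Kronecker products, and quote a lemma stating that $G+G^\top$ is positive semi-definite.

The shortest way we know to complete that route from the entries of $G$ is to compute its first column $(1,-2,2,-2,\ldots)$, and to recognize that $G+G^\top=2\mathbf{e}\mathbf{e}^\top$ with $\mathbf{e}=(1,-1,1,\ldots)^\top$. Even then, one must invert the averaging matrix, identify the rank-one structure, and lift it to the space--time system. Section \ref{sec:proof} needs none of these steps, and Remark \ref{rem:periodic} shows that \eqref{eq:key}--\eqref{eq:chain} remain valid in a case where $G$ and $B_D$ do not exist.

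\section{Conclusions}

We have reproved the bounds $[\frac{1}{2},1]$ of Leveque and Pearson for Crank--Nicolson discretization with a uniform time step, assuming only that $M$ is symmetric positive definite and $L+L^\top$ is positive semi-definite. Once the symmetrizing transformation is cancelled, the quadratic form of the approximation exceeds that of the Schur complement by a multiple of the energy of the first block plus the dissipation over all time steps. This gives the upper bound, and the parallelogram law gives the lower one.

\end{document}
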